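\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Convex Formulations of Optimal Broadcasting Need More than Per-neighbor Queues on Some Cyclic Overlays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed broadcasting algorithms are commonly derived from a convex formulation, with one queue for each constraint that couples neighboring users. On acyclic overlays, one queue per neighbor suffices to reach the maximum broadcast rate under arbitrary capacity constraints. Does every overlay have such a formulation? We show that the answer is negative. We consider formulations in which capacities enter only as constraints on the link rates, and allow each user arbitrary private variables and private convex constraints. We first construct a cyclic overlay with $n$ users, about half of which have only two neighbors. We then prove that, in every formulation that is optimal for all link capacities, these users hold at least $n^{1/3-o(1)}$ queues on average. Finally, we show that if they hold a bounded number of queues on average, then the formulation guarantees only an $O(\log\log n/\log n)$ fraction of the maximum rate. The bounds concern formulations, not all distributed algorithms.
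\end{abstract}

\section{Introduction}

In a broadcasting system, a source streams contents to every user of an overlay network. Such systems can be very large, so the state kept by a user should depend on its number of neighbors rather than on the total population.

Edmonds \cite{edmonds} showed that the maximum broadcast rate is determined by the minimum cut separating the source from a receiver. A standard way to reach this rate in a distributed manner is to express the cut conditions by local constraints and to maintain the multiplier of each constraint as a queue \cite{te,neely}. With one information flow per receiver, this gives the algorithms of Ho and Viswanathan \cite{ho} and of Zhang \emph{et al.} \cite{icnp}. They work on any topology, but each of the $n$ users keeps about $n$ queues.

Zhang, Chen, Li and Huang \cite{source} observed that the number of queues depends on the formulation. For \emph{acyclic} overlays, they found a formulation with one queue per neighbor that is optimal under arbitrary underlay capacity constraints. Sinha \emph{et al.} \cite{dag} later designed a local policy for acyclic wireless networks.

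Other approaches handle cycles at a price. The policy of Massouli\'e \emph{et al.} \cite{massoulie} compares the packets held by neighbors, and was proved optimal for edge capacities and for node capacities on a full mesh. The policy of \cite{subsets} keeps queues for exponentially many subsets of users. The policy of \cite{umw} keeps one virtual queue per link, but feeds the queues by computing minimum-cost spanning trees of the whole network.

The closest lower bounds we know concern linear programs. Pelleriti and Pokutta \cite{pp} proved a near-cubic bound on the number of inequalities in any linear extended formulation of the spanning tree polytope of a complete graph. That measure counts all inequalities. However, a constraint that a user can enforce alone needs no queue, and it need not be linear. It therefore remained possible that sufficiently rich private constraints would extend the result of \cite{source} to all overlays.

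We exclude this possibility. Our model allows any convex formulation in which each queue involves one user and its neighbors, and capacities enter only as constraints on link rates. The contributions are as follows:
\begin{enumerate}
\item We construct a cyclic overlay in which $(n-1)/2$ users have two neighbors each. In every formulation that is optimal for all link capacities, these users hold at least $n^{1/3-o(1)}$ queues on average. In a variant where all users have at most three neighbors, some user holds at least $n^{1/6-o(1)}$ queues.
\item We show that approximation does not restore per-neighbor queues. On the first overlay, guaranteeing any fixed positive fraction of the maximum rate requires $\Omega(\log n)$ queues on average at the two-neighbor users. A bounded average guarantees only an $O(\log\log n/\log n)$ fraction.
\end{enumerate}
Table~\ref{tab} places these bounds next to the known formulations.

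\begin{table*}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
References & Overlay & Rate guaranteed for all link capacities & Queues at a user\\ \hline
\cite{ho,icnp} & any & maximum & $O(n)$ suffice\\ \hline
\cite{source} & acyclic & maximum & $O(\text{number of neighbors})$ suffice\\ \hline
This work & a cyclic family & maximum & $n^{1/3-o(1)}$ needed at some user with two neighbors\\ \hline
This work & a cyclic family & a fixed positive fraction & $\Omega(\log n)$ needed at some user with two neighbors\\ \hline
\end{tabular}
\caption{Number of queues in convex formulations of the broadcasting problem.}\label{tab}
\end{table*}

\section{Problem Setting and Notations}

An overlay is a directed graph $G=(V,E)$ with $n$ nodes and a source $s$. All other nodes are receivers. Two nodes are \emph{neighbors} if a link joins them in either direction. The source generates contents at rate $z$, and link $e$ is allocated rate $r_e\ge0$.

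An underlay imposes constraints $A\boldsymbol r\le\boldsymbol C$. We need only the special case of link capacities, $\boldsymbol r\le\boldsymbol C$. The maximum broadcast rate is then \cite{edmonds}
\[
B(\boldsymbol C)=\min_{\emptyset\ne S\subseteq V\setminus\{s\}}\ \sum_{e\text{ entering }S}C_e .
\]

We write $[N]=\{1,\dots,N\}$. Logarithms and the Shannon entropy $H(\cdot)$ are in base two. A \emph{$p$-random} subset contains each element independently with probability $p$.

\section{Problem Statement}

A \emph{formulation} for $G$ has two parts.
\begin{itemize}
\item Each node $v$ chooses a point $x_v$ in an arbitrary convex set $\mathcal X_v$ of any dimension. The coordinates of $x_v$ include the nonnegative rates of the links entering $v$. Those of $x_s$ include $z$.
\item There are finitely many \emph{coupling constraints}
\begin{equation}\label{eq:couple}
\sum_v g_{i,v}(x_v)\le0,
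\end{equation}
where the functions $g_{i,v}$ are real-valued and convex. Each constraint is held by one node and involves only that node and its neighbors. It counts as one \emph{queue} at its holder. An affine equation is written as two inequalities.
\end{itemize}
The formulation may depend on all of $G$, but not on the capacities. For $\alpha\ge1$, we call it \emph{$\alpha$-optimal} if, for every $\boldsymbol C\ge0$, the maximum of $z$ subject to the formulation and to $\boldsymbol r\le\boldsymbol C$ is attained and lies in $[B(\boldsymbol C)/\alpha,B(\boldsymbol C)]$. It is \emph{optimal} if it is $1$-optimal.

The information-flow formulation is optimal on every overlay, and the formulation of \cite{source} is optimal on acyclic ones. We ask whether every overlay has an optimal formulation in which each node holds a number of queues proportional to its number of neighbors.

\noindent\textbf{Remark}: Convexity arises automatically in designs based on queue stability. Suppose that in every slot each node picks an action from a finite set. Each queue changes by a sum of terms, one determined by the action of each node involved, and is then truncated at zero. Suppose also that, in every run with rate-stable queues, the average link rates support the average source rate. Taking $\mathcal X_v$ to be the distributions over the actions of $v$ gives a formulation as above, in which \eqref{eq:couple} says that the mean drift of queue $i$ is nonpositive.

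\section{Problem Reduction and Justification}

\subsection{Problem Reduction}

The overlay $G_N$ consists of the source and $N$ \emph{columns}, so that $n=4N+1$. Column $i$ is the two-way path
\[
(i,1)\leftrightarrow(i,2)\leftrightarrow(i,3)\leftrightarrow(i,4).
\]
There are also links $s\to(i,1)$ for all $i$, and links $(i,1)\to(j,1)$ and $(i,4)\to(j,4)$ for all $i\ne j$.

The source and the nodes $(i,1),(i,2)$ form the \emph{upper side}. The other nodes form the \emph{lower side}. The $2N$ nodes $(i,2),(i,3)$ are \emph{bridge nodes}, and each has two neighbors. Let $Q$ be their average number of queues, and let $d$ be the number of coupling constraints involving both sides. Only a bridge node can hold such a constraint, so
\begin{equation}\label{eq:dQ}
d\le2NQ.
\end{equation}

A \emph{labeled tree} $T$ is a spanning tree on $\{s\}\cup[N]$, directed away from $s$, whose edges are labeled upper or lower. Edges leaving $s$ are upper. We assign capacity one to all links inside columns and to the link representing each tree edge on the side given by its label. All other links have capacity zero. The maximum broadcast rate for these capacities is one. For nonempty $W\subseteq[N]$, let $a(W,T)$ and $b(W,T)$ count the upper and lower tree edges entering $W$.

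The two sides must together supply the columns in $W$, and they can divide this duty only through their $d$ shared queues. The next proposition makes this precise. It uses duality in the spirit of Yannakakis \cite{yann}.

\begin{prop}\label{prop:sand}
Given an $\alpha$-optimal formulation for $G_N$, there are vectors $y_T\in\mathbb R^d$ and affine functions $\varphi_W$ such that, for every labeled tree $T$ and nonempty $W\subseteq[N]$,
\begin{equation}\label{eq:sand}
1/\alpha-b(W,T)\le\varphi_W(y_T)\le a(W,T).
\end{equation}
\end{prop}
\begin{IEEEproof}
For each $T$, choose a feasible point $x^T$ that respects its capacities and has $z\ge1/\alpha$. Let $y_T$ list the contributions of the upper side to the $d$ shared constraints at $x^T$. Fix $W$. At $x^T$, let $a_T$ be the rate entering the columns in $W$ on the upper side, minus $z$. Let $b_T$ be the rate entering them on the lower side.

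Take distributions $\omega,\omega'$ on labeled trees with $\E_\omega y_T=\E_{\omega'}y_T$. Give the upper nodes their $\omega$-average decisions and the lower nodes their $\omega'$-average decisions. By convexity, all private constraints and all constraints within one side hold. The two sides contribute at most $\E_\omega y_T$ and $-\E_{\omega'}y_T$ to the shared constraints, so these hold too. Every feasible point satisfies $z\le B(\boldsymbol r)$, as we see by taking $\boldsymbol C=\boldsymbol r$. Hence $\E_\omega a_T+\E_{\omega'}b_T\ge0$.

Minimizing this expression over such $\omega,\omega'$ is a feasible finite linear program. Its dual gives $\eta\in\mathbb R^d$ and numbers $c,c'$ with $c+c'\ge0$ such that, for all $T$,
\[
c+\eta\cdot y_T\le a_T,\qquad c'-\eta\cdot y_T\le b_T.
\]
Since $a_T\le a(W,T)-1/\alpha$ and $b_T\le b(W,T)$, we can take $\varphi_W(y)=1/\alpha+c+\eta\cdot y$.
\end{IEEEproof}

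For optimal formulations, Proposition~\ref{prop:sand} leads to the following statement about set functions. It is proved in Section~\ref{sec:rank}.

\begin{thm}\label{thm:rank}
For all distinct $u,v\in[N]$ and all $L\subseteq[N]$, let $f_{u,v,L}:2^{[N]}\to[0,2N]$ satisfy
\begin{itemize}
\item[(F1)] $f_{u,v,L}(W)=0$ if $u,v\in W$;
\item[(F2)] $f_{u,v,L}(W)=0$ if $u\in W\subseteq L\cup\{u\}$;
\item[(F3)] $f_{u,v,L}(W)=0$ if $v\in W$ and $W\cap L\subseteq\{v\}$;
\item[(F4)] $f_{u,v,L}(W)\ge1$ if $u,v\notin W$ and $W\ne\emptyset$.
\end{itemize}
Then these functions span a space of dimension at least $N^{4/3-o(1)}$.
\end{thm}

\subsection{Reduction Justification}

We obtain such functions from trees consisting of two stars. Almost the same trees, with the corresponding three kinds of connected sets, appear in the first version of \cite{pp}, where they are used to bound rectangle coverings.

\begin{thm}\label{thm:main}
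Every optimal formulation for $G_N$ has $Q\ge n^{1/3-o(1)}$. Moreover, there are arbitrarily large $n$-node overlays, with at most three neighbors per node, on which every optimal formulation has at least $n^{1/6-o(1)}$ queues at some node.
\end{thm}
\begin{IEEEproof}
Given $u,v,L$, take the upper edges $s\to u\to v$. Attach the elements of $L\setminus\{u,v\}$ to $u$ as leaves, and the remaining elements to $v$. Let $T^+$ and $T^-$ label all these leaf edges upper and lower, respectively. Define $f_{u,v,L}(\emptyset)=0$ and otherwise
\[
f_{u,v,L}(W)=\varphi_W(y_{T^+})-\varphi_W(y_{T^-}).
\]
The constant terms cancel, so these functions span a space of dimension at most $d$.

Let $\beta=1$ if $W$ meets $\{u,v\}$, and $\beta=0$ otherwise. Exactly $\beta$ of the edges $s\to u$ and $u\to v$ enter $W$. Let $\lambda$ count the leaf edges entering $W$. By \eqref{eq:sand},
\[
1\le\varphi_W(y_{T^+})\le\beta+\lambda,\qquad
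1-\lambda\le\varphi_W(y_{T^-})\le\beta .
\]
Thus $1-\beta\le f_{u,v,L}(W)\le\beta-1+2\lambda$. In (F1)--(F3) we have $\beta=1$ and $\lambda=0$, and in (F4) we have $\beta=0$. Theorem~\ref{thm:rank} and \eqref{eq:dQ} give the first claim.

For the second, replace each non-bridge node by a two-way path having one node for each former neighbor. One node of the path replacing $s$ becomes the source. The new nodes inherit their side and column, and the links of the new paths receive capacity one. The proof of Proposition~\ref{prop:sand} is unchanged. So $Q\ge N^{1/3-o(1)}$ still holds, now with $n=\Theta(N^2)$.
\end{IEEEproof}

For approximate formulations, we show that $d$ queues must distinguish many perfect matchings. We then compare volumes, as in lower bounds for sparse recovery \cite{fpru}.

\begin{thm}\label{thm:approx}
Let $N=2k$. Every $\alpha$-optimal formulation for $G_N$ satisfies
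\[
(4Q+1)\log(1+8\alpha)\ge\frac{\log k}{2\alpha}-2 .
\]
In particular, $Q=\Omega(\log n)$ for fixed $\alpha$, and $1/\alpha=O(\log\log n/\log n)$ for bounded $Q$.
\end{thm}
\begin{IEEEproof}
For a permutation $\sigma$ of $[k]$, let $M_\sigma$ consist of the pairs $\{i,k+\sigma(i)\}$, and put $\Phi_\sigma(T)=\sum_{W\in M_\sigma}\varphi_W(y_T)$. The functions $\Phi_\sigma$ lie in a space of dimension at most $d+1$. By \eqref{eq:sand}, $\|\Phi_\sigma\|_\infty\le2k$.

Suppose that $\sigma^{-1}\sigma'$ has $c$ cycles. Then $M_\sigma$ and $M_{\sigma'}$ form $c$ alternating cycles, where a common pair counts as a cycle of length two. Delete one edge of $M_{\sigma'}$ from each cycle, and attach one end of each resulting path to $s$. Label the edges of $M_\sigma$ lower and all others upper. In this tree, a pair of $M_\sigma$ has $b=0$, a retained pair of $M_{\sigma'}$ has $a=0$, and a deleted pair has $a=1$. Hence
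\[
\|\Phi_\sigma-\Phi_{\sigma'}\|_\infty\ge k/\alpha-c .
\]

The number $c$ of cycles of a uniform permutation satisfies $\E k^c=\binom{2k-1}{k}\le4^k$. So at most a $4^kk^{-k/(2\alpha)}$ fraction of permutations have $c>k/(2\alpha)$. We can therefore greedily choose at least $4^{-k}k^{k/(2\alpha)}$ functions $\Phi_\sigma$ at pairwise distance at least $k/(2\alpha)$. By comparing volumes, their number is at most $(1+8\alpha)^{d+1}$. Taking logarithms and using $d\le4kQ$ completes the proof.
\end{IEEEproof}

\section{Lower Bound Analysis}\label{sec:rank}

We first explain the idea behind Theorem~\ref{thm:rank}. Adopt the convention $u\in L$, $v\notin L$. One way to satisfy (F1)--(F4) is to look at the least element $x$ of $W$, and to output $\mathbf 1_{u\notin W}$ if $x\in L$ and $\mathbf 1_{v\notin W}$ otherwise. This spends up to $N$ dimensions on each $x$, just as the information-flow formulation spends a set of queues on each receiver. We show that every solution of small dimension behaves similarly, with a small set, called a kernel, in place of $x$. We then find many disjoint kernels and show that their dimensions add up.

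Let $F$ be the span of the functions, and in this section write $d=\dim F$. Fix $0<\gamma<\delta<1/3$, and suppose that $d\le N^{1+\gamma}$. We derive a contradiction for large $N$. Put
\[
m=\lfloor N^\delta\rfloor,\qquad p=(\log N)^{-4},\qquad \ell=\lfloor pN/10\rfloor .
\]
Fix $\varepsilon\in(0,1/4)$ with $3\delta+5\varepsilon<1$. All asymptotic estimates below are uniform once $\gamma,\delta,\varepsilon$ are fixed.

\subsection{Known Tools}

\textbf{(T1) Sign patterns.} Any $M$ affine functions on $\mathbb R^k$ have at most $(2M+1)^k$ sign patterns. This follows from the standard count of the faces of a hyperplane arrangement.

\textbf{(T2) Spread lemma.} A random set $W\subseteq[N]$ is \emph{$\kappa$-spread} if $\Pr(S\subseteq W)\le\kappa^{|S|}$ for all $S$. Frankston \emph{et al.} \cite{fknp}, building on \cite{alwz}, proved the following for a universal constant $c_0$. If $c_0\kappa\log N\le1$, then a $(c_0\kappa\log N)$-random set contains a set in the support of $W$ with probability at least $1/2$. Taking the union of $\lceil2\log N\rceil$ independent copies gives the form we use: if $\kappa=O(p\log N)$, then a $1/16$-random set contains a set in the support with probability at least $1-N^{-2}$.

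\textbf{(T3) Hypercontractivity.} On the $p$-biased cube, the noise operator satisfies $\|T_\rho\psi\|_2\le\|\psi\|_{q/(q-1)}$ whenever $q>2$ and $0\le\rho\le(q-1)^{-1/2}p^{1/2-1/q}$ \cite[Ch.~10]{odonnell}. Let $Y,Y'$ be $p$-random sets whose pairs of membership bits are independent across elements and have a common nonnegative correlation $\rho^2=O(p)$. Taking $q=1/\varepsilon$ and applying Cauchy--Schwarz gives, for large $N$ and all $[0,1]$-valued $\psi,\psi'$,
\[
\E[\psi(Y)\psi'(Y')]\le(\E\psi\cdot\E\psi')^{1-\varepsilon}.
\]

\textbf{(T4) Spread approximation} \cite{kz}. Let $\mu$ be the law of a $p$-random subset, and let $\eta,\zeta\in(0,1]$. Any family of sets can be partitioned into a remainder of measure less than $\zeta$ and a number of \emph{pieces}. Each piece $\mathcal A$ has a \emph{kernel} $K$, contained in all its members, such that
\[
|K|\le\eta^{-1}\log(1/\zeta),\qquad \mu(\mathcal A)\ge((1+\eta)p)^{|K|}\zeta,
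\]
and $W\setminus K$ is $(1+\eta)p$-spread under $\mu(\cdot\mid\mathcal A)$.

Indeed, while the remaining family $\mathcal R$ has measure at least $\zeta$, choose a maximal $K$ with $\mu(K\subseteq W\mid\mathcal R)\ge((1+\eta)p)^{|K|}$, and remove the members containing $K$ as a piece. Maximality gives the spread condition. The size bound follows from $\mu(\mathcal A)\le p^{|K|}$ and $\log(1+\eta)\ge\eta$.

\subsection{Predicting the Function Values}

We first discretize the functions. For $u\ne v$, choose among the functions $f_{u,v,L}$ a basis of their span with maximum volume. By Cramer's rule, every $f_{u,v,L}$ is a combination of this basis with coefficients in $[-1,1]$. Let $Z_{u,v}(W)$ list the numbers $\lfloor2d\,f(W)\rfloor$ for the at most $d$ basis functions $f$. If $Z_{u,v}(W)=Z_{u,v}(W')$, then
\begin{equation}\label{eq:cell}
|f_{u,v,L}(W)-f_{u,v,L}(W')|\le1/2\quad\text{for all }L.
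\end{equation}
Let $Z_{u,u}$ be constant. A \emph{predictor} for $u$ assigns a value to each $v$. It is \emph{correct at $v$} for $W$ if that value is $Z_{u,v}(W)$.

The next proposition shows that a short list of predictors serves most sets. The reason is that few dimensions of $F$ can be devoted to a typical $u$.

\begin{prop}\label{prop:pred}
Let $\Omega\subseteq[N]$ with $|\Omega|\ge N/2$. Each $u\in\Omega$ can be given a list of at most $2^m$ predictors with the following property. For uniform $u\in\Omega$ and an independent $p$-random $W\subseteq\Omega$, with probability $1-o(1)$ some predictor on the list of $u$ is correct at half or more of the elements of $W$.
\end{prop}
\begin{IEEEproof}
Let $t=\lfloor N^{(\gamma+\delta)/2}\rfloor$. First fix a tuple $I=(v_1,\dots,v_t)$ of distinct elements of $\Omega$. Let $W=I\cup S_1\cup S_2$, where $S_1,S_2$ are independent $p'$-random subsets of $\Omega$ and $(1-p')^2=1-p$. Thus $W$ is $p$-random conditioned on containing $I$, and $p'\ge p/2$.

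Let $F_x$ consist of the functions in $F$ that vanish on all supersets of $I\cup\{x\}$. Put $F_S=\sum_{x\in S}F_x$ and
\[
\Delta(S,u)=\dim(F_S+F_u)-\dim F_S .
\]
This quantity is nonincreasing in $S$. Adding the elements of $S_1$ in increasing order gives
\[
d\ge p'\sum_{u\in\Omega}\E\Delta(S_1\cap[u-1],u)\ge p'\sum_{u\in\Omega}\E\Delta(S_1,u).
\]
So the average of $\E\Delta(S_1,u)$ over $u$ is at most $4d/(pN)$.

Fix $u$, and put $Z_i=Z_{u,v_i}(W)$ and $Z=(Z_1,\dots,Z_t)$. By (F1), all functions used to define $Z$ belong to $F_u$. Given $S_1$, the functions in $F_{S_1}$ vanish on every possible $W$. The restriction of $F_u$ to these sets therefore has dimension at most $\Delta(S_1,u)$. The value of $Z$ is determined by at most $td\cdot4dN\le4N^4$ threshold comparisons. By (T1), it takes at most $N^{5\Delta(S_1,u)}$ values given $S_1$. The same holds for $S_2$.

Since $S_1$ and $S_2$ are independent, the mutual information between $Z$ and $S_1$ is at most their conditional mutual information given $S_2$. Hence $H(Z)\le H(Z\mid S_1)+H(Z\mid S_2)$. Now choose $u$ and $I$ uniformly and independently. We obtain
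\[
H(Z\mid u,I)\le h:=\frac{40\,d\log N}{pN}=o(t).
\]

Let $\sigma=(v_1,\dots,v_{t-1},Z_1,\dots,Z_{t-1})$. The chain rule and the symmetry of the $t$ indices give
\[
H(Z_t\mid u,\sigma,v_t)\le h/t=o(1).
\]
For each $(u,\sigma)$, define a predictor as follows. At $v_1,\dots,v_{t-1}$ it uses the recorded values. At any other $v$ it uses the most likely value of $Z_t$ given $u$, $\sigma$ and $v_t=v$. The error probability of a most likely value is at most the entropy, so this predictor errs at $v_t$ with probability at most $h/t$. Given $u$, $W$ and $v_1,\dots,v_{t-1}$, the element $v_t$ is uniform among the other elements of $W$. By Markov's inequality, the predictor is correct on at least half of $W$ with probability $1-o(1)$.

Keep only those $\sigma$ whose probability given $u$ is at least $2^{-m}$. There are at most $2^m$ of them. Since $H(\sigma\mid u)\le t\log N+h=o(m)$, Markov's inequality shows that we discard probability $o(1)$.

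Finally, the law of $W$ has density $\binom{|W|}{t}\big/\big(\binom{|\Omega|}{t}p^t\big)$ relative to the $p$-random law. Under the latter, $|W|=(1\pm N^{-2/5})p|\Omega|$ with probability $1-o(1)$. On this event the density is $1+o(1)$, because $t<N^{1/3}$. So the conclusion also holds for a $p$-random $W$.
\end{IEEEproof}

For each $u$, assign every successfully predicted $W\not\ni u$ to its first successful predictor. Apply (T4) to each of the resulting families, with $\eta=1$ and $\zeta=4^{-m}$. We call the pieces \emph{$u$-pieces}. Each has its own predictor and satisfies
\begin{equation}\label{eq:piece}
|K|\le2m,\qquad\mu(\mathcal A)\ge p^{2m}.
\end{equation}
The remainders have total measure at most $2^{-m}$, and $\Pr(u\in W)=p$. Thus a $p$-random $W\subseteq\Omega$ lies in a $u$-piece, for uniform $u$, with probability $1-o(1)$. Write $K_\Omega(u,W)$ for the kernel of that piece, or for $\emptyset$ if there is none.

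\subsection{Finding Members of a Piece in a Random Set}

Fix $\Omega_*\subseteq\Omega$ with $|\Omega_*|\ge N/2$, an element $u\in\Omega_*$, and a $u$-piece $\mathcal A$ with kernel $K$. Put $\pi=\mu(\cdot\mid\mathcal A)$. Under $\pi$, the set $W\setminus K$ is $2p$-spread.

Call $v\in\Omega\setminus K$ \emph{heavy} if, with $\pi$-probability at least $p/40$, it belongs to $W$ and the predictor is correct at $v$. Call $W\in\mathcal A$ \emph{rich} if the predictor is correct at $\ell+m$ or more heavy elements of $W$. We use two properties of a set $X$.
\begin{itemize}
\item $X$ is \emph{certifying} if, for every heavy $v$, there is $W'\in\mathcal A$ with $v\in W'\subseteq X\cup K\cup\{v\}$ for which the predictor is correct at $v$.
\item Given a set $D$, consider the rich $W$ with $D\subseteq W\subseteq X\cup K\cup D$. Then $X$ is \emph{$D$-abundant} if no collection of at most $2^{\ell/2}$ subsets of $\Omega\setminus(K\cup D)$, each of size $\ell$, has a member inside every such $W$.
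\end{itemize}
Both properties are increasing in $X$ and depend only on its elements in $\Omega\setminus(K\cup\{u\})$.

\begin{prop}\label{prop:piece}
The following statements hold.
\begin{enumerate}
\item[(a)] A $1/8$-random set is certifying with probability $1-o(1)$.
\item[(b)] At least a $1/600$ fraction of the $(m-1)$-subsets $D$ of $\Omega_*\setminus\{u\}$ are disjoint from $K$ and have the property that a $1/8$-random set is $D$-abundant with probability $1-o(1)$.
\item[(c)] In (a) and (b), the $1/8$-random set can be replaced by $X\setminus W$, where $X$ is $1/4$-random and $W\sim\pi$ is independent of $X$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
(a) For heavy $v$, condition $\pi$ on $v$ being present and correctly predicted. A nonempty $S$ disjoint from $K\cup\{v\}$ is then contained in $W$ with probability at most
\[
(40/p)(2p)^{|S|+1}\le(160p)^{|S|}.
\]
Apply (T2) and a union bound over $v$.

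(b) Let $\mathcal R$ consist of the rich members satisfying
\begin{equation}\label{eq:size}
|W\cap\Omega_*|\ge(1-1/m)p|\Omega_*|.
\end{equation}
By Chernoff's bound, \eqref{eq:size} fails with $\mu$-probability at most $\exp(-pN/(4m^2))$. This is $o(p^{2m})$ because $\delta<1/3$. By \eqref{eq:piece}, it fails with $\pi$-probability $o(1)$. A member satisfying \eqref{eq:size} has at least $pN/5$ correctly predicted elements. The expected number of correctly predicted non-heavy elements of $W\setminus K$ is at most $pN/40$, so this number is at most $pN/20$ with probability at least $1/2$. Since $3pN/20-2m\ge\ell+m$, we get $\pi(\mathcal R)\ge1/3$.

Apply (T4) to $\mathcal R$ with $\eta=1/m$ and $\zeta=p^{2m}/6$. The resulting subpieces $\mathcal A'$ have total $\pi$-measure at least $1/6$. Their kernels $K'$ contain $K$, by the spread condition, and have size at most $N^{2\delta+o(1)}=o(pN/m)$.

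For a subpiece and a uniform $D$, let
\[
\xi=\mathbf 1_{D\cap K'=\emptyset}\ \pi(D\subseteq W\mid\mathcal A').
\]
The spread condition gives $\xi\le e\,p^{m-1}$. By \eqref{eq:size}, each $W\in\mathcal A'$ has at least $(1-2/m)p|\Omega_*|+m$ elements in $\Omega_*\setminus(K'\cup\{u\})$. Therefore
\[
\E_D\,\xi\ge((1-2/m)p)^{m-1}\ge p^{m-1}/8 .
\]
Say that $\mathcal A'$ \emph{fits} $D$ if $\xi\ge p^{m-1}/16$. This has probability at least $1/(16e)>1/50$. The total $\pi$-measure of the fitting subpieces thus has mean at least $1/300$. It is at least $1/600$ for at least a $1/600$ fraction of the sets $D$. Fix such a $D$, which is necessarily disjoint from $K$.

Choose a fitting subpiece with probability proportional to its measure, and sample $W$ from it conditioned on $D\subseteq W$. For nonempty $S$ disjoint from $K\cup D$,
\begin{align*}
\Pr(S\subseteq W)
&\le9600e\sum_{\mathcal A'}\pi(\mathcal A')(2p)^{|S\setminus K'|}\\
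&\le9600e\sum_{S_0\subseteq S}\pi(S_0\subseteq W)(2p)^{|S\setminus S_0|}\\
&\le9600e\,(4p)^{|S|}.
\end{align*}
The second line groups the subpieces by $S_0=S\cap K'$. Hence $W\setminus(K\cup D)$ is $O(p)$-spread. By (T2), for a $1/16$-random $X'$, there is a rich $W$ with $D\subseteq W\subseteq X'\cup K\cup D$ with probability at least $1-N^{-2}$.

Generate $X'$ by keeping each element of a $1/8$-random set $X$ with probability $1/2$. If $X$ is not $D$-abundant, then such a $W$ exists only when $X'$ contains one of at most $2^{\ell/2}$ sets of size $\ell$ determined by $X$. This has conditional probability at most $2^{-\ell/2}$. So $X$ fails to be $D$-abundant with probability at most $2N^{-2}$.

(c) Consider either property, with $D$ fixed as above in the second case. Suppose it fails for a $1/8$-random set with probability at most $\eta$, where $0<\eta=o(1)$. Call $W\in\mathcal A$ \emph{bad} if the property fails for $X\setminus W$ with probability greater than $2\eta$.

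Suppose that $\pi(\text{bad})\ge1/\log N$. Conditioned on $W$ being bad, $W\setminus K$ is $(2p\log N)$-spread. By (T2), with probability at least $1/2$, an independent $1/2$-random set $Y$ contains $W\setminus K$ for some bad $W$. By monotonicity, the property then fails for $X\setminus Y$ with overall probability greater than $\eta$. But $X\setminus Y$ is $1/8$-random, a contradiction. Hence the property fails for $X\setminus W$ with probability at most $2\eta+1/\log N$.
\end{IEEEproof}

\subsection{Combining Many Pieces}

We now select pieces in $m$ rounds. Each round avoids the elements that are likely to occur in earlier kernels, so that the kernels tend to be disjoint. One random set certifies the predictors, and a disjoint random set supplies the rows of a block-diagonal matrix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
First, we define the ground sets. Put $\tau=1/(mN^{5\varepsilon})$ and $\Omega_1=[N]$. Given $\Omega_j$, construct its pieces, and let
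\[
\theta_j(x)=\Pr\big(x\in K_{\Omega_j}(u,W)\big)
\]
for uniform $u\in\Omega_j$ and $p$-random $W\subseteq\Omega_j$. Set
\[
\Omega_{j+1}=\Big\{x\in[N]:\sum_{i\le j}\theta_i(x)\le\tau\Big\}.
\]
Since $\sum_x\theta_i(x)\le2m$, at most $2m^2/\tau=o(N)$ elements are removed during $m$ rounds. Thus all these sets have size at least $N/2$. Put $\Omega_*=\Omega_m$.

Second, we make the random choices. Place each element of $[N]$ independently and uniformly in one of three sets $X_0,X_1,Y$. For each $j\le m$, obtain $Y_j$ by independently keeping each element of $Y$ with probability $3p$. Then $W_j=Y_j\cap\Omega_j$ is $p$-random in $\Omega_j$. Independently, choose distinct $u_1,\dots,u_m$ uniformly from $\Omega_*$. Put
\begin{gather*}
U=\{u_1,\dots,u_m\},\qquad D_j=U\setminus\{u_j\},\\
K_j=K_{\Omega_j}(u_j,W_j)\subseteq Y.
\end{gather*}
Round $j$ \emph{succeeds} if
\begin{enumerate}
\item[(i)] $W_j$ lies in a $u_j$-piece $\mathcal A_j$ of $\Omega_j$;
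\item[(ii)] $K_j\cap U=\emptyset$, and $X_1$ is $D_j$-abundant for $\mathcal A_j$;
\item[(iii)] $X_0\setminus U$ is certifying for $\mathcal A_j$;
\item[(iv)] $K_j\cap K_i=\emptyset$ for all $i<j$.
\end{enumerate}

The law of $u_j$ has density at most two relative to the uniform law on $\Omega_j$. So (i) has probability $1-o(1)$. Given $u_j$, $D_j$ and $\mathcal A_j$, the set $W_j$ has law $\mu(\cdot\mid\mathcal A_j)$. Given also $W_j$, the elements of $\Omega_j\setminus W_j$ lie in $X_1$ independently with probability $1/(3(1-p))\ge1/3$. Since $u_j\notin K_j$, parts (b) and (c) of Proposition~\ref{prop:piece} show that (i) and (ii) hold with probability at least $1/600-o(1)$.

The set $X_0$ has the same conditional law as $X_1$. Given $u_j$, we can couple $D_j$ with a $1/4$-random $Y'\subseteq\Omega_*\setminus\{u_j\}$ so that $D_j\subseteq Y'$ with probability $1-o(1)$, independently of $X_0$ and $W_j$. Then $X_0\setminus Y'$ contains the elements of $\Omega_j\setminus W_j$ independently with probability at least $1/4$. By parts (a) and (c), the probability that (i) holds and (iii) fails is $o(1)$.

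For (iv), an element lies in both $Y_i$ and $Y_j$ with probability $3p^2$, so their correlation is $2p/(1-p)$. Also, $(u_i,u_j)$ has density at most five relative to the uniform law on $\Omega_i\times\Omega_j$. Apply (T3) to the indicators of $x\in K_i$ and $x\in K_j$, each averaged over its uniform $u$. This gives
\begin{align*}
\Pr(x\in K_i\cap K_j)&\le5(\theta_i(x)\theta_j(x))^{1-\varepsilon}\\
&\le5N^{4\varepsilon}\theta_i(x)\theta_j(x)+5N^{-3},
\end{align*}
where the second line distinguishes whether $\theta_i(x)\theta_j(x)\ge N^{-4}$. The function $\theta_j$ is supported on $\Omega_j$, where $\sum_{i<j}\theta_i\le\tau$. Summing over $x$ and $i<j$, we see that (iv) fails with probability at most $10m\tau N^{4\varepsilon}+5mN^{-2}=o(1)$.

Each round therefore succeeds with probability at least $1/700$. Fix an outcome whose set $J$ of successful rounds has size at least $m/700$.

Third, we build the matrix. For $j\in J$, let
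\[
L_j=[N]\setminus\big((X_0\setminus U)\cup K_j\big),
\]
and let $\mathcal W_j$ consist of the rich $W\in\mathcal A_j$ with $D_j\subseteq W\subseteq X_1\cup K_j\cup D_j$. The rows are the pairs $(i,W)$ with $i\in J$ and $W\in\mathcal W_i$. The columns are the pairs $(j,v)$ with $j\in J$ and $v\ne u_j$. The entry is $f_{u_j,v,L_j}(W)$. This matrix has rank at most $d$.

If $i\ne j$ and $W\in\mathcal W_i$, then $u_j\in D_i\subseteq W$ and
\[
W\subseteq X_1\cup K_i\cup U\subseteq L_j .
\]
The last inclusion holds because the kernels lie in $Y$, avoid $U$, and are pairwise disjoint. By (F2), the entry is zero. So the matrix is block diagonal.

Consider block $j$. For $W\in\mathcal W_j$, let
\[
P(W)=\{v\ne u_j:f_{u_j,v,L_j}(W)<1\}.
\]
Since $u_j\notin W$, (F4) gives $P(W)\subseteq W$. Let $v\in W$ be heavy and correctly predicted. By (iii), there is $W'\ni v$ with $W'\cap L_j\subseteq\{v\}$ and $Z_{u_j,v}(W')=Z_{u_j,v}(W)$. By (F3) and \eqref{eq:cell}, $v\in P(W)$. As $W$ is rich, $P(W)$ has at least $\ell$ elements outside $K_j\cup D_j$.

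Choose $\ell$ such elements from each distinct set $P(W)$. Every member of $\mathcal W_j$ contains one of the chosen sets. By (ii), there must be more than $2^{\ell/2}$ distinct sets $P(W)$. If block $j$ has rank $k$, then (T1) allows at most $(2N+1)^k$ of them. Adding the ranks of the blocks yields
\[
d\ge\frac{m}{700}\cdot\frac{\ell}{2\log(2N+1)}=N^{1+\delta-o(1)}.
\]
This contradicts $d\le N^{1+\gamma}$ for large $N$. Since $\gamma<1/3$ was arbitrary, the theorem follows.
\end{IEEEproof}

We close with three observations on the scope of the results.
\begin{itemize}
\item The bounds allow unlimited private computation and full knowledge of the overlay. They count only the constraints shared by the two sides. If queues may involve nodes within any fixed number of hops, the same asymptotic bounds follow by lengthening the columns.
\item The bounds do not cover algorithms outside the model, such as those that inspect packet identities \cite{massoulie} or call a network-wide tree computation \cite{umw}.
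\item We have not determined the exact exponent. For optimal formulations on $G_N$, the least possible $Q$ lies between $n^{1/3-o(1)}$ and $O(n)$. For a fixed approximation factor greater than one, we prove only a logarithmic lower bound.
\end{itemize}

\end{document}
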